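# LIPSCHITZ REGULARIZED NETWORKS CONVERGE UNIFORMLY ON DIRTY LABELS AT NEARLY THE CLEAN RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oberman and Calder proved that Lipschitz regularized models trained on clean labels converge uniformly on an $m$-dimensional data manifold, at the rate $(\log n/n)^{1/m}$. For dirty labels they proved uniform convergence without a rate. We show that for $m\ge 3$ dirty labels cost at most a factor $\log n$, when the outputs are measured in the maximum norm and the loss has a diagonally dominant Hessian. In every $L^p$ norm with $p<\infty$ we obtain the optimal rate $n^{-1/m}$. A second logarithm allows labels which jump across class boundaries. No smoothness of the limiting model is assumed.

## 1 INTRODUCTION

A guarantee for a trained network is most useful when it holds at every input, since a small average error can hide a region where the predictions are wrong. Oberman & Calder (2018), cited below as [OC], obtained such a guarantee for Lipschitz regularized networks. Their proof uses the fact that, on clean data, the model reproduces every training label. On dirty data the purpose of the regularizer is to prevent this, and the model converges instead to the solution of a continuum variational problem. This leads to the following question.

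*Problem* 1.1. [Uniform rate for dirty data] When the regularizer is active, each fitted value depends on the whole sample, through constraints which link distant points. Sampling errors could accumulate along these constraints. Is the worst-case error still comparable to the spacing of the data?

We show that it is, up to a logarithm. First we recall the model.

**Definition 1.2.** The data $x_1,\dots,x_n$, $n\ge3$, are independent samples from a distribution $\rho$ with support $\mathcal M\subset X=[0,1]^d$. Their empirical measure is $\rho_n$, and their labels are $u_0(x_i)\in Y=\mathbb R^D$. Given $\lambda>0$ and $L_0\ge0$, we write $u_n$ for any solution of

$$\min_{u:X\to Y}J^n[u]=\frac1n\sum_{i=1}^n\ell(u(x_i),u_0(x_i))+\lambda\max(\mathrm{Lip}(u)-L_0,0).\tag{1}$$

The labels are *clean* if $\mathrm{Lip}(u_0)\le L_0$, and *dirty* otherwise.

Let $u^*$ solve the continuum problem. For $m\ge3$ and Lipschitz labels, with no relation between $L_0$ and $\mathrm{Lip}(u_0)$, we prove that with high probability

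$$\|u_n-u^*\|_{L^\infty(\mathcal M)}\le C\log n\left(\frac{\log n}{n}\right)^{1/m}.$$

No estimator can improve this by more than the factor $\log n$. As in [OC], the minimum in (1) is over all maps, which models a network that grows with the data. Approximate minimizers are covered by Remark 2.8.

### 1.1 RELATED WORK AND APPLICATIONS

The uniform rate for clean labels is [OC, Theorem 2.7]. For dirty labels, [OC, Theorem 2.12] gives uniform convergence, and [OC, Theorem 2.11] bounds the squared $L^2$ error by $C(\log n/n)^{1/(m+2)}$. Finlay et al. (2019) deduce a uniform rate by interpolation. Both rates improve if one inserts the optimal discrepancy bound (Dudley, 1969), as suggested by [OC, Remark A.6]. The table lists the exponents $\beta$ in the resulting rates $n^{-\beta}$, for $m\ge3$ and ignoring logarithms.

| Dirty labels | $L^2$ error | Uniform error |
|---|---|---|
| [OC]; Finlay et al. (2019) | $1/(2m+4)$ | $1/(m+2)^2$ |
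| With the optimal discrepancy bound | $1/(2m)$ | $1/(m(m+2))$ |
| Theorem 2.7 below | $1/m$ | $1/m$ |

Interpolation from $L^2$ cannot give our uniform rate. A Lipschitz bump of height $\eta$ can have squared $L^2$ norm of order $\eta^{m+2}$, so even the optimal $L^2$ rate yields only the exponent $2/(m(m+2))$.

Uniform bounds for scalar Lipschitz least squares with additive noise were proved by Schmidt-Hieber & Zamolodtchikov (2024) in one dimension, and by Peng (2026) in all dimensions. For $m\ge3$ the sharp exponent in that model is $1/(2m)$, both uniformly (Peng, 2026) and in $L^2$ (Wang, 2026). Peng allows misspecification, but measures the distance to the regression function, which for dirty labels does not tend to zero. In our setting, as in [OC], the label is a function of the input.

### 1.2 RELATED WORK ON OPTIMAL TRANSPORT

Our proof regards each coordinate of $u^*$ as a multiple of a Kantorovich potential. Links between Lipschitz constrained learning and transport are well known; see Béthune et al. (2022). Semiconcavity of potentials is a classical tool (Caffarelli et al., 2002), and it underlies the fast rates for empirical transport costs of Chizat et al. (2020) and Manole & Niles-Weed (2024). For the potentials of the quadratic cost, Delalande & Mérigot (2023) prove Hölder stability, and González-Sanz et al. (2026) prove fast $L^1$ rates when the potential is smooth and strongly convex. Our potentials may have kinks.

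We borrow the dyadic matching construction of Ajtai et al. (1984) and García Trillos & Slepčev (2015). Testing against a monotone function of the error is a standard device for elliptic equations (Stampacchia, 1965). The new step is Proposition A.2, which shows that the error made at the kinks is absorbed by a negative term coming from the transport plan.

### 1.3 LIPSCHITZ CONSTANTS AND NORMS

We use the Euclidean norm $|\cdot|$ on $X$ and the norm $\|y\|=\max_k|y^k|$ on $Y$. This corresponds to the matrix norm $\|\cdot\|_{2,\infty}$ of [OC, Appendix B], and gives

$$\mathrm{Lip}(u)=\max_k\mathrm{Lip}(u^k).$$

A Lipschitz map on a subset of $X$ then extends to $X$ with the same constant, one coordinate at a time (McShane, 1934). The results of [OC] allow arbitrary norms. Proposition 2.13 shows that ours cannot.

## 2 LIPSCHITZ REGULARIZATION AND UNIFORM CONVERGENCE

### 2.1 LIMITING PROBLEM

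We write $u^*$ for any solution of

$$\min_{u:X\to Y}J[u]=\int\ell(u,u_0)\,d\rho+\lambda\max(\mathrm{Lip}(u)-L_0,0).\tag{2}$$

It is convenient to state the manifold assumption in coordinates.

**Assumption 2.1** (Data). Let $\Omega$ be a disjoint union of finitely many copies of $[0,1]^m$. Let $\mu$ be a probability measure on $\Omega$ with density bounded above and below by positive constants. Let $\Psi:\Omega\to X$ be, on each cube, the restriction of a $C^2$ map $\mathbb R^m\to\mathbb R^d$ with bounded first and second derivatives. We assume $\mathcal M=\Psi(\Omega)$ and $\rho=\Psi_\#\mu$.

This includes every density which is bounded above and below on a compact smooth $m$-dimensional submanifold, possibly disconnected or with corners. Indeed, cover the manifold by finitely many embedded cubes, divide the density by the number of cubes covering each point, and pull it back.

Let $d_\Omega(a)$ be the distance from $a\in\Omega$ to the boundary of its cube.

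**Assumption 2.2** (Labels). The map $u_0$ is Borel, takes values in a compact set $Y_0\subset Y$, and satisfies one of the following.

- **(L)** It is Lipschitz on $\mathcal M$. In this case set $K_n=1$.
- **(P)** For some $C_0,c_0>0$ we have $\|u_0(\Psi a)-u_0(x)\|\le C_0|\Psi a-x|$ whenever $a\in\Omega$, $x\in\mathcal M$ and $|\Psi a-x|<c_0d_\Omega(a)$. In this case set $K_n=\log n$.

Condition (P) holds if a manifold as above is divided into finitely many compact $m$-dimensional submanifolds with corners, and $u_0$ is Lipschitz in the interior of each. To see this, cover each piece by its own embedded cubes. For small $c_0$, the points $x$ in (P) then lie in the same open cube as $\Psi a$. Thus (P) allows one-hot labels on classes which touch, where $\mathrm{Lip}(u_0)=\infty$.

### 2.2 LOSS FUNCTION ASSUMPTIONS

Derivatives of $\ell(y,z)$ are always taken in $y$.

**Assumption 2.3** (Loss function). The loss $\ell:Y\times Y_0\to[0,\infty)$ is continuous, it is $C^2$ in $y$, and $\nabla\ell$ is Lipschitz in $(y,z)$ on bounded sets. For some $\theta>0$, the Hessian $H=\nabla^2\ell$ satisfies

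$$H_{kk}-\sum_{l\ne k}|H_{kl}|\ge\theta\qquad\text{for all }k.\tag{3}$$

Condition (3) implies $H\ge\theta I$. For $D=1$ it is the same as strong convexity.

*Example* 2.4 ($L^2$ loss). The loss $|y-z|^2$ satisfies (3) with $\theta=2$.

*Example* 2.5 (Classification). For logits $y$ and labels $z$ in the simplex, take the cross-entropy with a logit penalty,
$$\ell(y,z)=\log\sum_ke^{y^k}-z\cdot y+\tfrac\theta2|y|^2.$$
With $q=\mathrm{softmax}(y)$, the Hessian is $\mathrm{diag}(q)-qq^T+\theta I$, which satisfies (3).

*Example* 2.6 (Regularized cross-entropy). For two classes, identify the simplex with $[0,1]$. The loss of [OC, Example 2.6] is smooth and strongly convex there, with its minimum at $y=z$. Extend it to $y\in\mathbb R$ by its second order Taylor polynomials at the endpoints. Clipping to $[0,1]$ increases neither term of (1) or (2), so our results apply to the minimizers among maps into $[0,1]$.

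### 2.3 CONVERGENCE RESULT

Assumptions 2.1–2.3 are in force. The constants $C,c>0$ may change between lines. They depend only on $\Omega,\Psi,D,Y_0,\ell,\lambda,L_0$, the density bounds, and the constants in (L) or (P).

Comparison with the zero map, together with strong convexity, gives a constant $\Lambda\ge\max(1,L_0)$ such that

$$\mathrm{Lip}(u_n),\ \mathrm{Lip}(u^*)\le\Lambda,\qquad\|u_n\|,\ \|u^*\|\le C\ \text{ on }\mathcal M.\tag{4}$$

Similar bounds hold along minimizing sequences, so minimizers exist by the Arzelà–Ascoli theorem. By strict convexity $u^*$ is unique on $\mathcal M$, and the values $u_n(x_i)$ are unique. Hence so is the value of the penalty in (1). Define the error of the worst minimizer,

$$e_n(x)=\sup_{u_n}\|u_n(x)-u^*(x)\|,\qquad x\in\mathcal M.$$

It is bounded and $2\Lambda$-Lipschitz. It is measurable in the data, since the supremum is attained by the upper or the lower McShane extension of the fitted values. Finally, put

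$$\gamma(x)=\begin{cases}x^{1/2},&m=1,\\ x^{1/2}\log(e+1/x),&m=2,\\ x^{1/m},&m\ge3.\end{cases}$$

Note that $\gamma(Ax)\le A\gamma(x)$ for $A\ge1$.

**Theorem 2.7** (Convergence result). *Let $\lambda>0$ and $L_0\ge0$ be arbitrary. For every $t\ge1$, with probability at least $1-n^{-t}$, all minimizers of (1) and (2) satisfy*

$$\|u_n-u^*\|_{L^\infty(\mathcal M;Y)}\le CK_n\log n\;\gamma\!\left(\frac{t\log n}{n}\right).\tag{5}$$

*Moreover, for every $p\ge1$,*

$$\left(\mathbb E\int e_n^p\,d\rho\right)^{1/p}\le CK_n\,p\,\gamma(p/n).\tag{6}$$

*Remark* 2.8. Suppose a network $u$ satisfies $J^n[u]\le\min J^n+n^{-2}$. Then $\mathrm{Lip}(u)\le C$, and strong convexity gives $\frac\theta2\int|u-u_n|^2d\rho_n\le n^{-2}$. Hence $\|u-u_n\|\le Cn^{-1/2}$ at each data point, and the proof of (5) below applies to $u$ as well.

One consequence is that each label which the continuum model corrects with a sufficient margin is also corrected by the trained model, and the correction survives perturbations of the input.

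**Corollary 2.9.** *Let $D\ge2$, and let $\eta_n$ be the right hand side of (5). With probability at least $1-n^{-t}$, the following holds for all $x\in\mathcal M$ and $x'\in X$. If*
$$u^{*k}(x)-\max_{l\ne k}u^{*l}(x)>2\eta_n+2\Lambda|x'-x|,$$
*then the largest coordinate of $u_n(x')$ is the $k$-th.*

*Proof.* By (4) and (5), $\|u_n(x')-u^*(x)\|\le\eta_n+\Lambda|x'-x|$. $\square$

The proof of Theorem 2.7 rests on two lemmas, proved in Appendix A. We may assume $x_i=\Psi(a_i)$, where the $a_i$ are independent with law $\mu$ and have empirical measure $\mu_n$. Functions on $\mathcal M$ are regarded as functions on $\Omega$ by composing with $\Psi$.

**Lemma 2.10.** *There are a map $T:\Omega\to\Omega$ preserving each cube, and a function $\alpha\ge0$ constant on each cube, both jointly measurable with the data, such that $T_\#(\alpha\mu)=\mu_n$. The function $r(a)=|Ta-a|+|\alpha(a)-1|$ satisfies*

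$$\sup_{a\in\Omega}\big(\mathbb E\,r(a)^p\big)^{1/p}\le\epsilon_p:=C\gamma(p/n)\qquad\text{for all }p\ge1.$$

**Lemma 2.11.** *For $p\ge4$ and $h\ge\gamma(p/n)$ there is a random variable $\mathcal F\ge0$ with $\mathbb E\mathcal F\le(C\gamma(p/n)/h)^p$ such that*

$$\rho_n(e_n\ge\kappa)\le C\exp\left(-\frac{c\kappa}{K_nh}\right)+\mathcal F\qquad\text{for all }\kappa>0.\tag{7}$$

*Proof of Theorem 2.7.* Take $p=4t\log n$, and let $h$ be a constant multiple of $\gamma(p/n)$ so large that $\mathbb E\mathcal F\le e^{-p}$. By Markov's inequality, $\mathcal F<1/(2n)$ outside an event of probability $2n^{1-4t}\le n^{-t}/2$. Take $\kappa=C'K_nh\log n$, with $C'$ so large that the first term in (7) is at most $1/(2n)$. Then $\rho_n(e_n\ge\kappa)<1/n$, so $e_n(x_i)<\kappa$ for every $i$.

Next let $k=\lfloor(n/(C''t\log n))^{1/m}\rfloor$. If $k=0$, then (5) follows from (4). Otherwise divide each cube of $\Omega$ into $k^m$ equal cells. For $C''$ large, the probability that some cell contains no $a_i$ is at most $Cn\exp(-cC''t\log n)\le n^{-t}/2$. Outside these two events, $e_n\le\kappa+C/k$ on $\mathcal M$. This proves (5).

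For (6), write $\bar\gamma=\gamma(4p/n)$. Given $t\ge1$, apply Lemma 2.11 with exponent $4p$, with $h=\sqrt t\,\bar\gamma$ and $\kappa=tpK_n\bar\gamma$. This gives

$$\mathbb E\,\rho_n(e_n\ge tpK_n\bar\gamma)\le Ce^{-cp\sqrt t}+(C/\sqrt t)^{4p}\le(C/t)^{2p}.$$

Integrating in $t$ yields $\mathbb E\int e_n^p\,d\rho_n\le(CpK_n\bar\gamma)^p$. We have $e_n\le e_n\circ T+Cr$ everywhere, and $e_n\le Cr$ where $\alpha<1/2$. Therefore $e_n^p\le C^p(\alpha\,e_n^p\circ T+r^p)$. Integrating against $\mu$ and using Lemma 2.10 gives (6). $\square$

### 2.4 OPTIMALITY OF THE RATE

The next proposition records the lower bounds. Part (a) is known (Kohler & Krzyżak, 2013; Bauer et al., 2017). The proofs for this section are in §A.5.

**Proposition 2.12.** *Let $D=1$, $\ell(y,z)=(y-z)^2$ and $L_0=\lambda=1$. Let $\hat u$ be any estimator based on the labelled data, and let $n$ be large.*

*(a) Let $\rho$ be uniform on $[0,1]^m$. Over $1$-Lipschitz labels bounded by $1$,*
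$$\sup_{u_0}\mathbb E\|\hat u-u^*\|_{L^1(\rho)}\ge cn^{-1/m},\qquad\sup_{u_0}\mathbb E\|\hat u-u^*\|_{L^\infty}\ge c(\log n/n)^{1/m}.$$

*(b) Let $\mathcal M=[0,1]^m\times\{0,1\}$, with labels $-1$ and $1$ on the two sheets. For some density with values in $[1/4,3/4]$, we have $\mathbb E\|\hat u-u^*\|_{L^1(\rho)}\ge cn^{-1/2}$.*

Thus the power of $n$ in Theorem 2.7 is optimal in every dimension. Under (L) and for $m\ne2$, the rate (6) is optimal up to a constant for each fixed $p$. For $m\ge3$ a factor $K_n\log n$ separates (5) from the lower bound. This factor is unnecessary for clean labels, by [OC, Theorem 2.7], and we do not know whether it is necessary for dirty ones.

Compared with [OC], we have assumed an upper bound on the density, more structure on the loss, and particular norms. Some restriction of this kind is needed, since (5) is false for the Euclidean norm on $Y$, even with the $L^2$ loss.

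**Proposition 2.13.** *Let $m\ge3$, let $\rho$ be uniform on $X=[0,1]^m$, and compute $\mathrm{Lip}(u)$ with the Euclidean norm on $Y=\mathbb R^{m+1}$. Let $\ell(y,z)=\frac12|y-z|^2$, $L_0=1$, and let $\lambda$ be a large constant. There are labels $u_0$, depending on $n$ but uniformly bounded and uniformly Lipschitz, such that with probability tending to one every minimizer satisfies*
$$\|u_n-u^*\|_{L^\infty}\ge c\,n^{-1/(2m-1)}(\log n)^{-4m}.$$

## REFERENCES

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

B. Bauer, L. Devroye, M. Kohler, A. Krzyżak, and H. Walk. Nonparametric estimation of a function from noiseless observations at random points. *J. Multivariate Anal.*, 160, 2017.

L. Béthune, T. Boissin, M. Serrurier, F. Mamalet, C. Friedrich, and A. González-Sanz. Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks. *NeurIPS*, 2022.

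L. Caffarelli, M. Feldman, and R. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.*, 15, 2002.

T. Champion, L. De Pascale, and P. Juutinen. The ∞-Wasserstein distance: local solutions and existence of optimal transport maps. *SIAM J. Math. Anal.*, 40, 2008.

L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 172, 2023.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40, 1969.

C. Finlay, J. Calder, B. Abbasi, and A. Oberman. Lipschitz regularized deep neural networks generalize and are adversarially robust. arXiv:1808.09540, revised version, 2019.

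N. García Trillos and D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*, 67, 2015.

A. González-Sanz, G. Mordant, and S. Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649, 2026.

M. Kohler and A. Krzyżak. Optimal global rates of convergence for interpolation problems with random design. *Statist. Probab. Lett.*, 83, 2013.

T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 34, 2024.

E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

[OC] A. Oberman and J. Calder. Lipschitz regularized deep neural networks generalize. Early version of arXiv:1808.09540, 2018.

J. Peng. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358, 2026.

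J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 30, 2024.

G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15, 1965.

C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

X. Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.

## A PROOFS

### A.1 PROOF OF THE MATCHING LEMMA

We use the following result. Suppose that two densities $f_1,f_2$ on an $m$-dimensional cube of side $l$ have equal integrals and take values in $[1/A,A]$. Then some Borel map of the cube pushes $f_1$ to $f_2$ and moves each point by at most $C(A,m)\,l\,\|f_1-f_2\|_\infty$. This is a rescaling of García Trillos & Slepčev (2015, Theorem 1.2), combined with the existence of optimal maps for the $\infty$-transportation distance from an absolutely continuous measure (Champion et al., 2008). For $m=1$ one can use the monotone rearrangement.

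*Proof of Lemma 2.10.* Partition $\Omega$ into dyadic cells $P$ of side $2^{-k}$, and let $\alpha_k=\mu_n(P)/\mu(P)$ on $P$. For such a cell put
$$\beta(P)=\min\big(1,\ \max_P|\alpha_{k+1}-1|\big).$$
The measures $\alpha_k\mu$ and $\alpha_{k+1}\mu$ give $P$ the same mass. There is a Borel map $T_k:P\to P$ which pushes the first to the second and moves points by at most $C2^{-k}\beta(P)$. For $\beta(P)\le1/2$ this is the result above. Otherwise any such map will do, and one exists since $\alpha_k\mu$ has no atoms. We choose $T_k$ as a function of the cell counts, which take finitely many values, so it is measurable in the data.

Set $a^0=a$ and $a^{k+1}=T_k(a^k)$. From step $k$ on, the sequence stays in one cell of side $2^{-k}$, so it has a limit $Ta$. Put $\alpha=\alpha_0$. Since $\alpha_k\mu\to\mu_n$ weakly, $T_\#(\alpha\mu)=\mu_n$.

Let $\beta_k(a)$ be the maximum of $\beta(P)$ over the cells of side $2^{-k}$ within distance $2^{-k}$ of $a$. There are at most $5^m$ of them. Put $r^*=\sum_{k\ge0}2^{-k}\beta_k(a)$. We claim that $r(a)\le Cr^*$.

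Since $\alpha\le C$, we have $|\alpha(a)-1|\le C\beta_0(a)$. If $|a^k-a|\le2^{-k}$ for all $k$, then $Ta=a$. Otherwise let $k$ be the first index for which this fails. Each step $j<k$ has length at most $C2^{-j}\beta_j(a)$, so $2^{-k}<|a^k-a|\le Cr^*$. As $|Ta-a^k|\le\sqrt m\,2^{-k}$, the claim follows.

The Chernoff bound gives $\mathbb P(\beta_k(a)>t)\le C\exp(-cn2^{-km}t^2)$ for $t\le1$, and the probability vanishes for $t\ge1$. Hence, by Minkowski's inequality,

$$\big(\mathbb E\,r(a)^p\big)^{1/p}\le C\sum_{k\ge0}2^{-k}\min\big(1,(p2^{km}/n)^{1/2}\big)\le C\gamma(p/n).$$

The last step follows by splitting the sum where $2^{km}$ reaches $n/p$. $\square$

We take the constant in $\epsilon_p$ to be at least $1$, so that $\epsilon_p\ge\gamma(p/n)\ge1/n$.

### A.2 OPTIMALITY CONDITIONS

Put $L_n=\max(\mathrm{Lip}(u_n),L_0)$ and $L^*=\max(\mathrm{Lip}(u^*),L_0)$, and define the residuals
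$$g=-\nabla\ell(u^*,u_0),\qquad g_n=-\nabla\ell(u_n,u_0).$$
Both are bounded by $C$. Let $f:\mathcal M\to Y$ be $L$-Lipschitz, with $L\ge L_0$. Extend $f$ to $X$ and compare each minimizer with its convex combinations with $f$. This gives

$$\int g\cdot(f-u^*)\,d\mu\le\lambda(L-L^*),\qquad\int g_n\cdot(f-u_n)\,d\mu_n\le\lambda(L-L_n).\tag{8}$$

Take $L=L^*$ and vary one coordinate. We find that $\int g^kd\mu=0$, and that $u^{*k}$ maximizes $\int g^kf\,d\mu$ over $L^*$-Lipschitz functions $f$. Hence we can write
$$u^*=L^*\phi+\text{const}\quad\text{on }\mathcal M,$$
where each $\phi^k$ maximizes $\int g^kf\,d\mu$ over $1$-Lipschitz functions on $\mathcal M$ and vanishes somewhere. If $L^*=0$, any such maximizers will do. Both $g$ and $\phi$ are deterministic. Set

$$\tau=L_n-L^*,\qquad v=u_n-u^*-\tau\phi=u_n-L_n\phi-\text{const}.\tag{9}$$

Then $\phi^k+v^k/\Lambda$ is $1$-Lipschitz, since up to a constant it equals $(1-L_n/\Lambda)\phi^k+u_n^k/\Lambda$.

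Under either (L) or (P), $u_0\circ\Psi$ is $C$-Lipschitz on each open cube. We redefine it by continuity on the boundaries of the cubes, which almost surely contain no data. Then $g$ is $C$-Lipschitz on each closed cube.

### A.3 THE EXPONENTIAL ESTIMATE

In this section we fix a coordinate and write $g,\phi$ for $g^k,\phi^k$. Everything applies equally to the pair $-g,-\phi$. We assume $g\not\equiv0$, since otherwise the integrals against $g$ which we need to bound vanish. Define the *slack*
$$\sigma(a,b)=|\Psi a-\Psi b|-\phi(a)+\phi(b)\ge0.$$

By Kantorovich–Rubinstein duality (Villani, 2003, Theorem 1.14), $\int g\phi\,d\mu$ is the least cost of transporting $\Psi_\#(g_+\mu)$ to $\Psi_\#(g_-\mu)$, for the cost $|x-y|$. Lift an optimal plan to $\Omega\times\Omega$ by disintegration. We obtain a deterministic measure $\pi$, with marginals $g_+\mu$ and $g_-\mu$, on whose support $\sigma=0$. It is concentrated on
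$$\Gamma=\{(a,b):\ g(a)>0>g(b),\ \sigma(a,b)=0,\ d_\Omega(a)>0,\ d_\Omega(b)>0\}.$$

Put $\delta=c|g|$ in case (L), and $\delta=c\min(|g|,d_\Omega)$ in case (P). For $c$ small, Assumptions 2.2 and 2.3 give

$$|\Psi a-\Psi b|\ge\delta(a)\qquad\text{whenever }g(a)g(b)\le0.\tag{10}$$

On the copy of $\mathbb R^m$ containing each cube, define
$$\phi^+(a)=\min_{b\in\Omega,\ g(b)\le0}\{\phi(b)+|\Psi a-\Psi b|\},\qquad\phi^-(b)=\max_{a\in\Omega,\ g(a)\ge0}\{\phi(a)-|\Psi a-\Psi b|\}.$$
These functions are $C$-Lipschitz, and both equal $\phi$ on $\Omega$. Indeed, $\phi^+\ge\phi$ on $\Omega$, with equality where $g\le0$. If $g(a)>0$, then by compactness $a$ is the first coordinate of a point in the support of $\pi$, which gives equality again. The argument for $\phi^-$ is symmetric.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors, and set

$$\Delta_hf(a)=\sum_{i=1}^m\big[f(a+2mh\,\mathbf e_i)+f(a-2mh\,\mathbf e_i)-2f(a)\big],$$

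$$V_h(F)=\sum_{i=1}^m\int_{\{a\in\Omega:\ a+h\mathbf e_i\in\Omega\}}|F(a+h\mathbf e_i)-F(a)|\,da.$$

For a large constant $C_1$, define
$$S_h^\pm=\frac{C_1h^2}{\delta+h}\mp\Delta_h\phi^\pm,\qquad S_h(a,b)=S_h^+(a)+S_h^-(b).$$

**Lemma A.1.** *Let $h\ge1/n$ and $(a,b)\in\Gamma$. Then $S_h^+(a)\ge0$ and $S_h^-(b)\ge0$. If $a',b'$ lie in the cubes of $a,b$, within distance $2h$ of them, then*

$$\sigma(a',b')\le S_h(a,b).\tag{11}$$

*For every bounded Borel function $W\ge0$ on $\Omega$,*

$$\int g_\pm WS_h^\pm\,d\mu\le CK_n\Big(h^2\int W\,d\mu+hV_h(g_\pm W)\Big).\tag{12}$$

*In particular, $\int S_h\,d\pi\le CK_nh^2$.*

*Proof.* For vectors $z\ne0$ and $k$ we have
$$0\le|z+k|-|z|-\frac{z}{|z|}\cdot k\le\min\Big(2|k|,\frac{|k|^2}{2|z|}\Big).\tag{13}$$
For $y\in\Omega$ with $g(y)\le0$, let $A_y(\xi)$ be the first order Taylor polynomial at $\xi=0$ of $\phi(y)+|\Psi(a+\xi)-\Psi y|$. By (10), (13) and the bounds on $\Psi$, the Taylor remainder for $|\xi|\le2mh$ is at most
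$$\eta(a):=\frac{Ch^2}{\delta(a)+h}$$
in absolute value. So the concave function $f=\inf_yA_y$ is within $\eta(a)$ of $\phi^+(a+\cdot)$ on that ball.

The function $A_b-f$ is convex and nonnegative, and it vanishes at $0$. Any $\xi$ with $|\xi|\le2h$ lies in the convex hull of the points $\pm2mh\,\mathbf e_i$. Therefore
$$0\le(A_b-f)(\xi)\le\sum_{i,\pm}(A_b-f)(\pm2mh\,\mathbf e_i)=-\Delta_hf(0)\le-\Delta_h\phi^+(a)+2m\eta(a).$$
This shows that $S_h^+(a)\ge0$ for large $C_1$. With $\nu=(\Psi a-\Psi b)/|\Psi a-\Psi b|$, it also gives
$$\phi(a)+\nu\cdot D\Psi(a)(a'-a)-\phi(a')\le-\Delta_h\phi^+(a)+C\eta(a).$$
The symmetric argument gives $S_h^-(b)\ge0$ and
$$\phi(b')-\phi(b)-\nu\cdot D\Psi(b)(b'-b)\le\Delta_h\phi^-(b)+C\eta(b).$$
Finally, (13) and $\sigma(a,b)=0$ give
$$|\Psi a'-\Psi b'|\le\phi(a)-\phi(b)+\nu\cdot\big(D\Psi(a)(a'-a)-D\Psi(b)(b'-b)\big)+C\eta(a).$$
Adding the last three inequalities proves (11).

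For (12), we may work on one cube. Extend $F=g_\pm W$ by zero to $\mathbb R^m$. We claim that

$$\|F(\cdot+h\mathbf e_i)-F\|_{L^1(\mathbb R^m)}\le U:=4h\int F\,da+3V_h(F).\tag{14}$$

This is clear for $h\ge1$. For $h<1$, restrict $F$ to a line in the direction $\mathbf e_i$, and let $G(t)=\int_t^{t+h}F$ for $0\le t\le1-h$. The interval $[0,1]$ contains at least $1/(2h)$ nonoverlapping intervals of length $h$, so $\min G\le2h\int_0^1F$. Also $G'(t)=F(t+h)-F(t)$ almost everywhere. Hence each of the boundary contributions $G(0)$ and $G(1-h)$ is at most $2h\int_0^1F+\int_0^{1-h}|G'|$. Integrating over the lines proves (14).

By the triangle inequality, a shift by $kh\,\mathbf e_i$, $k\in\mathbb N$, changes $F$ by at most $kU$ in $L^1$. Summation by parts and the Lipschitz bound on $\phi^\pm$ then give
$$\Big|\int F\,\Delta_h\phi^\pm\,da\Big|\le ChU.$$
In case (L) we have $F/(\delta+h)\le CW$. In case (P) there is an additional term $CF/(d_\Omega+h)$. The bound on shifts implies $\int_{\{d_\Omega<kh\}}F\,da\le mkU$. Summing over the $O(\log n)$ dyadic layers of $d_\Omega$ gives
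$$h^2\int\frac{F}{d_\Omega+h}\,da\le ChU\log n.$$
These estimates prove (12) with Lebesgue measure on the left. Since $FS_h^\pm\ge0$ almost everywhere and the density of $\mu$ is bounded, (12) follows. For the last assertion take $W=1$ and use $V_h(g_\pm)\le Ch$. $\square$

We now apply (12) with an exponential function of the error as the weight. The weight may concentrate on a kink of $\phi$, which is the reason for the term $V_h$. The proof shows that this term can be large only if the weight increases along the transport plan, and such an increase has a favorable sign.

**Proposition A.2.** *There is a constant $M\ge1$ with the following property. For each $h\ge1/n$ there is a random variable $\mathcal E_h\ge0$, with $\mathbb E\,\mathcal E_h\le Ch(\epsilon_p/h)^p$ for all $p\ge4$, such that*

$$\int gw\,d\mu_n\le Ch\int w\,d\mu_n+C\mathcal E_h\tag{15}$$

*holds simultaneously for all weights*
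$$w=\exp\Big(-\frac{(\kappa-\psi)_+}{MK_nh}\Big),$$
*where $\kappa\in\mathbb R$ and $\psi:\mathcal M\to\mathbb R$ is such that $\phi+\psi$ is $1$-Lipschitz.*

*Proof.* **Step 1: the error term.** Call $a$, and those points $a\pm h\mathbf e_i$ which lie in its cube, the *neighbors* of $a$. Let $R(a,b)$ be the maximum of $r$ over the neighbors of $a$ and of $b$. Define
$$\mathcal E_h=\frac1{K_nh}\sum_{j\ge1}\int_{\{R>2^{j-1}h\}}S_{2^jh}\,d\pi+\int_{\{r>h\}}r\,d\mu.$$
By Lemma 2.10, $\mathbb P(R(a,b)>t)\le(4m+2)(\epsilon_p/t)^p$. Since $\pi$ and $S$ are deterministic, Lemma A.1 gives
$$\mathbb E\,\mathcal E_h\le Ch\Big(\frac{\epsilon_p}h\Big)^p\Big(1+\sum_{j\ge1}4^j2^{-(j-1)p}\Big)\le Ch\Big(\frac{\epsilon_p}h\Big)^p.$$

The rest of the proof is deterministic, and its constants do not depend on $M\ge1$. Since $g$ is bounded, we may assume $h\le1/2$. Put $s=MK_nh$ and $W=w\circ T\in(0,1]$, and set
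$$Z=\int W\,d\mu,\qquad V=V_h(g_+W)+V_h(g_-W),\qquad B=\int\big(W(b)-W(a)\big)_+d\pi.$$

**Step 2: a bound for pairs.** Since $\phi+\psi$ is $1$-Lipschitz, $\psi(a)-\psi(b)\le\sigma(a,b)$ for all $a,b\in\Omega$. Hence $w(b)\ge w(a)e^{-\sigma(a,b)/s}$. It follows that, for all $a',b'\in\Omega$,

$$W(a')-W(b')\le\frac{W(a')\,\sigma(Ta',Tb')}{s}.\tag{16}$$

Let $(a,b)\in\Gamma$, and let $a',b'$ be neighbors of $a,b$.

Suppose first that $R(a,b)\le h$. Then $Ta'$ and $Tb'$ are within $2h$ of $a$ and $b$, so $\sigma(Ta',Tb')\le S_h(a,b)$. The function $\log w$ is $(2/h)$-Lipschitz on $\mathcal M$, and $w(a)\le w(b)$. Therefore $W(a')\le C\min(W(a),W(b))$.

If instead $2^{j-1}h<R(a,b)\le2^jh$ with $j\ge1$, then $\sigma(Ta',Tb')\le S_{2^jh}(a,b)$, and we use $W\le1$. In both cases (16) gives

$$W(a')-W(b')\le\frac{Q(a,b)}{M},\tag{17}$$

where
$$Q(a,b)=\frac{C\big(W(a)S_h^+(a)+W(b)S_h^-(b)\big)}{K_nh}+\frac1{K_nh}\sum_{j\ge1}\mathbf 1_{\{R>2^{j-1}h\}}S_{2^jh}(a,b)\ge0.$$
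Put $I=\int Q\,d\pi$, which is finite because $r$ is bounded. By (12),

$$I\le C(hZ+V)+\mathcal E_h.\tag{18}$$

Taking $a'=a$ and $b'=b$ in (17), and keeping the negative part of the integrand, we obtain

$$\int gW\,d\mu=\int\big(W(a)-W(b)\big)\,d\pi\le\frac IM-B.\tag{19}$$

**Step 3: the variation of the weight.** Write $W(a')-W(a)=[W(a')-W(b)]+[W(b)-W(a)]$, and split $W(b)-W(b')$ at $W(a)$ in the same way. By (17), both $(W(a')-W(a))_+$ and $(W(b)-W(b'))_+$ are at most
$$\frac{Q(a,b)}M+\big(W(b)-W(a)\big)_+.$$
Fix $\xi=\pm h\mathbf e_i$ and integrate against $\pi$. With the integrals restricted to points whose shift by $\xi$ lies in $\Omega$, we get
$$\int g_+\big(W(\cdot+\xi)-W\big)_+d\mu\le\frac IM+B,\qquad\int g_-\big(W-W(\cdot+\xi)\big)_+d\mu\le\frac IM+B.$$
The functions $g_\pm$ are $C$-Lipschitz on each cube, and the density of $\mu$ is bounded below. So, with $F_\pm=g_\pm W$,
$$\int\big(F_+(\cdot+\xi)-F_+\big)_+da+\int\big(F_--F_-(\cdot+\xi)\big)_+da\le C\Big(hZ+\frac IM+B\Big).$$
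Summing over $\xi$ and $-\xi$ turns the positive parts into absolute values. Hence

$$V\le C\Big(hZ+\frac IM+B\Big).\tag{20}$$

**Step 4: absorption.** By (18) and (20),
$$I\le C_2\Big(hZ+B+\frac IM\Big)+\mathcal E_h,$$
with $C_2\ge1$ independent of $M$. Choose $M=2C_2$. Then $I/M\le hZ+B+\mathcal E_h$. The term $B$ cancels in (19), leaving
$$\int gW\,d\mu\le hZ+\mathcal E_h.$$

It remains to pass to $\mu_n=T_\#(\alpha\mu)$. We have $|\alpha\,g\circ T-g|\le Cr$ and $\int rW\,d\mu\le hZ+\mathcal E_h$. Therefore
$$\int gw\,d\mu_n\le C(hZ+\mathcal E_h),\qquad Z\le\int w\,d\mu_n+hZ+\mathcal E_h.$$
As $h\le1/2$, these two inequalities imply (15). $\square$

### A.4 PROOF OF THE TAIL BOUND

We return to vector notation. The Lipschitz constant of $u_n$ is random, so we first control $\tau=L_n-L^*$.

**Lemma A.3.** *For $p\ge4$, $(\mathbb E|\tau|^p)^{1/p}\le CK_n\epsilon_p$.*

*Proof.* Let $N^2=\int|u_n-u^*|^2d\mu_n$ and $\bar r=\|r\|_{L^2(\mu)}$. If $f$ is bounded by $C$ and $C$-Lipschitz on each cube, Lemma 2.10 gives $|\int f\,d(\mu_n-\mu)|\le C\bar r$.

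Use $f=u_n$ in the first inequality of (8) and $f=u^*$ in the second. This gives
$$\int g\cdot(u_n-u^*)\,d\mu\le\lambda\tau\le\int g_n\cdot(u_n-u^*)\,d\mu_n,$$
and hence $|\tau|\le C(N+\bar r)$. Now use $f=u^*+\tau\phi$, which is $L_n$-Lipschitz, in the first inequality of (8). Together with strong convexity, we obtain
$$\tau\int g\cdot\phi\,d\mu\le\lambda\tau\le\int g\cdot(u_n-u^*)\,d\mu_n-\theta N^2.$$
By (9), it follows that

$$\theta N^2\le\int g\cdot v\,d\mu_n+C|\tau|\bar r.\tag{21}$$

Let $\sigma^k,\pi^k$ be the slack and the plan for the $k$-th coordinate, and put $\Sigma=\sum_k\int\sigma^k(Ta,Tb)\,d\pi^k$. Coordinates with $g^k\equiv0$ are omitted. Since $v^k(Ta)-v^k(Tb)\le\Lambda\sigma^k(Ta,Tb)$,
$$\int g\cdot v\,d\mu_n\le\Lambda\Sigma+C\bar r\,\|v\circ T\|_{L^2(\mu)}.$$
The function $v$ is bounded and $1\le2\alpha+4r^2$. So $\|v\circ T\|_{L^2(\mu)}\le C(\|v\|_{L^2(\mu_n)}+\bar r)\le C(N+\bar r)$. Inserting this in (21) gives $N^2\le C(\Sigma+\bar r^2)$, and therefore
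$$|\tau|\le C(\Sigma^{1/2}+\bar r).$$

Jensen's inequality gives $(\mathbb E\bar r^p)^{1/p}\le\epsilon_p$. To bound $\Sigma$, let $\epsilon=\epsilon_{2p}$. By (11),
$$\sigma^k(Ta,Tb)\le S_\epsilon(a,b)+\sum_{j\ge1}\mathbf 1_{\{\max(r(a),r(b))>2^{j-1}\epsilon\}}S_{2^j\epsilon}(a,b).$$
The $j$-th event has probability at most $2\cdot2^{-2p(j-1)}$. So Minkowski's inequality and Lemma A.1 give
$$\big(\mathbb E\,\Sigma^{p/2}\big)^{2/p}\le CK_n\epsilon^2\sum_{j\ge0}16^{-j}4^j\le CK_n\epsilon_p^2.$$
Since $K_n\ge1$, the lemma follows. $\square$

*Proof of Lemma 2.11.* Put $s=\Lambda MK_nh$. For $\kappa>0$ define
$$\omega(t)=e^{-(\kappa-t)_+/s},\qquad\Phi(t)=\omega(t)-\omega(-t).$$
The function $\Phi$ is odd, nondecreasing and $(2/s)$-Lipschitz. We apply it to vectors one coordinate at a time.

For $0<\eta\le s/2$ the map $u_n-\eta\Phi(v)$ is $L_n$-Lipschitz. Indeed, by (9), each increment of its $k$-th coordinate is a convex combination of the corresponding increments of $u_n^k$ and $L_n\phi^k$. So (8) gives $\int g_n\cdot\Phi(v)\,d\mu_n\ge0$, that is,

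$$\int(g-g_n)\cdot\Phi(v)\,d\mu_n\le\int g\cdot\Phi(v)\,d\mu_n.\tag{22}$$

On the left, $g-g_n=H(v+\tau\phi)$, where $H$ is the average of the Hessian along the segment from $u^*$ to $u_n$. This matrix is symmetric and bounded, and it satisfies (3). Since $\Phi$ is odd and nondecreasing,
$$|v^l||\Phi(v^k)|+|v^k||\Phi(v^l)|\le v^k\Phi(v^k)+v^l\Phi(v^l).$$
With (3), this gives
$$(g-g_n)\cdot\Phi(v)\ge\sum_k\big(\theta|v^k|-C|\tau|\big)|\Phi(v^k)|.$$

On the right of (22), apply Proposition A.2 to $(g^k,\phi^k)$ with $\psi=v^k/\Lambda$, and to $(-g^k,-\phi^k)$ with $\psi=-v^k/\Lambda$, in both cases at the level $\kappa/\Lambda$. The weights are $\omega(v^k)$ and $\omega(-v^k)$, and their sum is at most $|\Phi(v^k)|+2e^{-\kappa/s}$. Let $\mathcal E$ be the sum of the error terms. On the event $|\tau|\le s$, we obtain

$$\sum_k\int\big(\theta|v^k|-C_3s\big)|\Phi(v^k)|\,d\mu_n\le Cse^{-\kappa/s}+C\mathcal E.$$

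Let $\kappa_0=s\max(1,(C_3+1)/\theta)$, and suppose $\kappa\ge\kappa_0$. The $k$-th integrand is

- at least $s/2$ where $|v^k|\ge\kappa$,
- nonnegative where $\kappa_0\le|v^k|<\kappa$,
- at least $-Cse^{-\kappa/s}$ where $|v^k|<\kappa_0$.

Consequently
$$\mu_n(\|v\|\ge\kappa)\le Ce^{-\kappa/s}+C\mathcal E/h.$$
After enlarging $C$, this holds for every real $\kappa$.

At the data points, $e_n=\|u_n-u^*\|\le\|v\|+C|\tau|$. Thus (7) holds with $\mathcal F=C\mathcal E/h+\mathbf 1_{\{|\tau|>s\}}$. The bound on $\mathbb E\mathcal F$ follows from Proposition A.2, Lemma A.3 and Markov's inequality. $\square$

### A.5 PROOFS OF THE LOWER BOUNDS

*Proof of Proposition 2.12.* (a) Divide the cube into $k^m$ equal cells with centers $x_P$. Let $u_0=\sum_P\pm(\frac1{2k}-|x-x_P|)_+$, with independent fair signs. These labels are clean, so $u^*=u_0$. Given the labelled data, the sign on an empty cell is still fair. The expected error on that cell is therefore at least $c/k$ in $L^\infty$, and at least $ck^{-m-1}$ in $L^1$.

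For $k=\lceil n^{1/m}\rceil$, each cell is empty with probability at least $1/4$. For $k=\lceil(2n/\log n)^{1/m}\rceil$, some cell is empty with probability tending to one, by the coupon collector estimate. This gives the two bounds.

(b) Give the sheet with label $\pm1$ the constant density $\frac12\pm\epsilon$. If $L=\max(1,\mathrm{Lip}(u))$, comparing points directly above each other gives
$$J[u]\ge(\tfrac14-\epsilon^2)(2-L)_+^2+L-1\ge\tfrac14-\epsilon^2.$$
Equality holds for $u(x)=\epsilon-\frac12+x^{m+1}$, which is therefore $u^*$. The two choices $\epsilon=\pm1/(8\sqrt n)$ give minimizers which differ everywhere by $1/(4\sqrt n)$. By Pinsker's inequality, the corresponding laws of the sample are within $1/2$ in total variation. The claim follows. $\square$

The last proof uses the triangular wave mechanism of Peng (2026) and Wang (2026): the minimizer flattens a wave in order to fit random fluctuations. In their work the fluctuations are label noise. Here they come from the positions of the data, and they can be exploited because the image of $u^*$ is curved.

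*Proof of Proposition 2.13.* The notation in this proof is local, and constants depend only on $m$. Write $x=(t,z)\in[0,1]\times[0,1]^{m-1}$. Let $s=\lceil n^{1/(2m-1)}\rceil^{-2}$ and $h=c_2\sqrt s$, with $c_2$ chosen below. Put
$$q(t)=(\cos t,\sin t),\qquad A(t)=t^2(1-t)^2,\qquad G=-(Aq')'=Aq-A'q',$$
so that $|G|^2\le5A$. With $f^i(z)=\mathrm{dist}(z^i,2h\mathbb Z)$, define
$$u^*=(q(t),f(z)),\qquad u_0=u^*+(G(t),0).$$

Every minimizer $u$ of (1) or (2) has $\mathrm{Lip}(u)\le\max(1,\mathrm{Lip}(u_0))\le C$, and $u-u_0$ has mean zero. So $|u|\le C$, independently of $\lambda$. If $L=\mathrm{Lip}(u)>1$, replacing $u$ by $u/L$ increases the loss by at most $C(L-1)$. Thus for large $\lambda$ all minimizers are $1$-Lipschitz.

**Step 1: the continuum problem.** For a $1$-Lipschitz map $u$, put $v=u-u^*$, $\eta=\|v\|_{L^\infty}$ and $F=(G,0)\cdot v$. Then
$$\ell(u,u_0)-\ell(u^*,u_0)=\tfrac12|v|^2-F.$$
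In each coordinate direction $|\partial u|\le1=|\partial u^*|$ almost everywhere, so $|\partial v|^2\le-2\,\partial u^*\cdot\partial v$. Integration by parts gives
$$\int F=\int A\,\partial_tu^*\cdot\partial_tv\le-\frac12\int A|\partial_tv|^2,\qquad\int|Dv|^2\le\frac{C\eta}h.$$
The first inequality shows that the $1$-Lipschitz map $u^*$ is the minimizer of (2). For $\eta\le h$ we also deduce

$$\int F\le C\eta^2-\tfrac1{20}\|\partial_tF\|_2^2,\qquad\|\nabla F\|_2^2\le C\eta/h.\tag{23}$$

**Step 2: a competitor.** Divide $X$ into boxes of length $\sqrt s$ in $t$ and side $s$ in $z$. There are between $n$ and $Cn$ of them. Fix $\chi\in C_c^\infty((0,1)^m)$ with $\partial_t\chi=1$ on a subcube, and let $\chi_P$ be $\chi$ transferred affinely to the box $P$. Call $P$ *good* if it lies in $\{1/4\le t\le3/4\}$ and contains exactly one data point, located in its copy of the subcube. The expected number of good boxes is at least $cn$, and moving one data point changes this number by at most $2$. By the bounded differences inequality, with probability tending to one there are at least $cn/2$ good boxes.

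For a small constant $\epsilon$, put
$$\beta=\epsilon s^{3/2}\sum_{P\text{ good}}\chi_P,\qquad U=q+\beta_tq-\beta q'.$$
In a direction $(\xi,\zeta)\in\mathbb R\times\mathbb R^{m-1}$,
$$|DU(\xi,\zeta)|^2=(\xi-\nabla_z\beta\cdot\zeta)^2+\big((\beta_{tt}+\beta)\xi+\nabla_z\beta_t\cdot\zeta\big)^2.$$
Here $|\nabla_z\beta|+|\beta_{tt}+\beta|\le C\epsilon\sqrt s$ and $|\nabla_z\beta_t|\le C\epsilon$. The first square is at most $(1+2|\nabla_z\beta|^2)(\xi^2+|\zeta|^2/2)$, and the second is at most $C\epsilon^2(s\xi^2+|\zeta|^2)$. So for small $\epsilon$ the map $\tilde u=(U/(1+C\epsilon^2s),0)$ is $1$-Lipschitz.

The function $F$ associated with $\tilde u$ is $A\beta_t+A'\beta+O(\epsilon^2s)$. At the data, $\beta_t$ equals $\epsilon s$ in good boxes and $0$ elsewhere. Fixing $\epsilon$ small, the empirical mean of this function is at least $2c_1s$, with $c_1>0$ independent of $c_2$. Also $\frac12|\tilde u-u^*|^2\le C(h^2+s^2)\le c_1s$, for $c_2$ small and $n$ large. Hence $J^n[\tilde u]\le J^n[u^*]-c_1s$, and the function $F$ associated with any minimizer $u_n$ satisfies

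$$\int F\,d\rho_n\ge c_1s.\tag{24}$$

**Step 3: no map close to $u^*$ satisfies (24).** Use a finer grid, of dyadic length $\tau$ in $t$ and dyadic side $\sigma$ in $z$, where $\sigma\asymp s/\log^2n$ and $\tau\asymp n\sigma^m$. Each box has expected count $n\tau\sigma^{m-1}\asymp(\log n)^{2-4m}$. By a union bound, with probability tending to one no box contains more than $\log n$ data points.

Let $\bar F$ equal the mean of $F$ on each box. On a box $P$ we have $|F-\bar F|\le C\sigma+\tau|P|^{-1}\int_P|\partial_tF|$. Therefore

$$\int|F-\bar F|\,d\rho_n\le C\sigma+\tau\Big(\frac{\log n}{n\tau\sigma^{m-1}}\Big)^{1/2}\|\partial_tF\|_2\le C\sigma\log n+\tfrac1{20}\|\partial_tF\|_2^2.\tag{25}$$

Next double the $z$-side of a box repeatedly until it equals $1$. By the Poincaré inequality in $z$, the step at side $l$ changes the mean of $F$ by at most $C\tau^{-1/2}l^{(3-m)/2}\|\nabla F\|_2$. The last mean differs from $\int F$ by at most $\|\partial_tF\|_2$. Thus each functional $F\mapsto\bar F(x_i)-\int F$ has norm at most $C\tau^{-1/2}\sigma^{(3-m)/2}\log n$ on the Hilbert space $H^1(X)/\mathbb R$.

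These functionals are independent and centered. So their average has expected squared norm at most $C\log^2n/(n\tau\sigma^{m-3})\le Cs^2(\log n)^{4m-4}$. By Markov's inequality, with probability tending to one,

$$\int\bar F\,d\rho_n-\int F\le s(\log n)^{2m-1}\|\nabla F\|_2\qquad\text{for all }F\in H^1(X).\tag{26}$$

If $\eta\le h(\log n)^{-4m}$, then (23), (25) and (26) give $\int F\,d\rho_n\le Cs/\log n$. This contradicts (24) for large $n$. Since $h\asymp n^{-1/(2m-1)}$, the proposition follows. $\square$
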